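# The exact approximability of XOS combinatorial contracts with a cardinality constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contracts for teams in which each agent chooses between effort and no effort, and at most $k$ agents may be incentivized. For XOS rewards, Gong et al. (2025) obtained a $0.0197$-approximation using a demand oracle that optimizes over sets of size at most $k$. We determine the best ratio attainable with value queries and *ordinary* demand queries, which ignore the size limit. It equals $1/\rho_1\approx0.3386$, where $\rho_1$ is the maximum of an explicit function of two variables. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm achieves $1/\rho_1-\varepsilon$, with either kind of demand oracle. With the ordinary oracle, no randomized algorithm making polynomially many queries achieves $1/\rho_1+\varepsilon$ for all XOS rewards and all $k$. Both results extend to any fixed number $d$ of disjoint groups with separate size limits. The threshold is then $1/\rho_d$, for an explicit $\rho_d$ between $d+1$ and $d+2.23$.

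**Keywords** Contract design · Principal-agent model · Approximation algorithms · Demand queries

## 1 Introduction

Contract theory asks how to pay for work that cannot be observed. In the hidden-action model (Holmström 1979; Grossman and Hart 1983), a principal sees only the outcome of a task and must motivate effort through payments tied to that outcome. When the task is performed by a team, the payment an agent requires depends on who else is working. Choosing a contract then becomes a combinatorial problem.

Dütting et al. (2023) gave the first constant-factor approximation for this problem with XOS rewards. Teams are often limited in size, however, and Gong et al. (2025) added the requirement that at most $k$ agents exert effort. They proved a ratio of $0.0197$.

Their algorithm uses a *restricted* demand oracle, which maximizes reward minus price over sets of size at most $k$. The oracle therefore enforces the constraint on the algorithm's behalf. This is a strong assumption. At zero prices, one restricted query finds a most valuable set of size at most $k$. With ordinary demand queries, even approximating that value within a factor $2-\varepsilon$ takes exponentially many queries (Badanidiyuru et al. 2012).

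This paper removes the assumption and finds the optimal ratio without it. We allow $d$ disjoint groups of agents, each with its own size limit; $d=1$ is the problem of Gong et al. Let $u=3.5128\ldots$ be the root of $u-1=2\ln u$ that exceeds $1$, let $\kappa=(u-1)/u^2$, and define

$$
\rho_d=\max_{1\le y\le\sqrt e,\ t\ge0}\left(1-\frac{2d\,(y-1-\ln y)}{y}-\frac{\kappa t^2}{1+t}\right)(1+dy+t).
$$

Then $2.953<\rho_1<2.954$. For XOS rewards and every fixed $d$ and $\varepsilon>0$, we prove the following.

- A deterministic polynomial-time algorithm achieves the ratio $1/\rho_d-\varepsilon$ using value queries and either demand oracle (Theorem 2). For $d=1$ this exceeds $0.338$ when $\varepsilon$ is small.
- With value and ordinary demand queries, the ratio $1/\rho_d+\varepsilon$ requires $2^{\Omega(n^{1/5})}$ queries in the worst case, where $n$ is the number of agents (Theorem 3). In particular, $0.339$ is unattainable for $d=1$.

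The running time of the optimal algorithm is $n^{O(d/\varepsilon^2)}$. For $d=1$, a simpler variant achieves $0.234$ with $O(\log k)$ demand queries. The algorithms also cover submodular rewards. We do not claim optimality for that subclass or for the restricted oracle.

**Table 1** Guarantees with value and demand queries

| Source | Rewards | Size limit | Demand oracle | Ratio |
|---|---|---|---|---|
| Dütting et al. (2023) | XOS | none | ordinary | $0.0039$ |
| Gong et al. (2025) | XOS | $k$ | restricted | $0.0197$ |
| Feldman et al. (2026) | submodular | none | ordinary | $1/3.287\approx0.304$ |
| Theorem 2 | XOS | $k$ | either | $1/\rho_1-\varepsilon$, with $1/\rho_1\approx0.3386$ |
| Theorem 3 | XOS | $k$ | ordinary | $1/\rho_1+\varepsilon$ is impossible |

The main new ingredient is a price that accounts for both of the resources an agent consumes: a place in the team and a share of the reward. After normalization, an agent of cost $c$ is charged essentially $H(k\sqrt c)/k$, for a specific convex function $H$. A cheap agent pays about $1/k$, and a costly agent pays a multiple of $\sqrt c$. The same function defines the hard instances, which is why the two bounds meet.

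### 1.1 Related work

**Classic Contracts.** The hidden-action model goes back to Holmström (1979) and Grossman and Hart (1983). Carroll (2015) and Dütting et al. (2019) justified linear contracts by their worst-case optimality.

**Combinatorial Contracts.** Babaioff et al. (2006) began the computational study of teams. For rewards given by oracles, Dütting et al. (2023) obtained constant ratios in the submodular and XOS cases. Ezra et al. (2024) showed that value queries alone give no constant ratio for XOS rewards. Dütting et al. (2025a) excluded an approximation scheme for submodular rewards, even with demand queries. Feldman et al. (2025) and Aharoni et al. (2025) studied limits on the total payment.

The best earlier constant we know of is due to Feldman et al. (2026), who obtain the factor $3.287$ for submodular rewards with demand queries and no size limit. Theorem 2 with $k=n$ improves on it.

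**Demand Queries.** Badanidiyuru et al. (2012) showed that $2$ is the optimal factor for maximizing an XOS function under a cardinality constraint. This is our problem with $d=1$ and zero costs. They also obtained a factor close to $d+1$ for $d$ knapsack constraints.

**Ideas Used from Earlier Work.** Square-root prices, the Cauchy–Schwarz bound behind them, and the repeated deletion of an agent with the smallest relative marginal contribution come from Dütting et al. (2023). Dütting et al. (2025b) use a potential function to scale XOS contracts. Our geometric search for a target follows Dütting et al. (2023) and Gong et al. (2025). Enumerating a few large elements is a standard knapsack technique. Our lower bound plants a valuable set, in the manner of Badanidiyuru et al. (2012) and Dütting et al. (2023).

### 1.2 Organization

Section 2 describes the model. Section 3 proves lower and upper bounds on the principal's utility. Section 4 gives an algorithm for a known target utility, and Section 5 searches for the target. Section 6 proves the matching impossibility result, and Section 7 concludes.

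## 2 Preliminaries

**The principal-agent setting.** There is a set $A$ of $n$ agents, and agent $i$ incurs a cost $c(i)\ge0$ by exerting effort. If the agents in $S$ exert effort, the expected reward is $f(S)$. The function $f$ is monotone and $f(\emptyset)=0$. We write $\Delta_f(i|S)=f(S\cup\{i\})-f(S)$. For any numbers $a_i$ indexed by agents, $a(S)$ denotes their sum over $S$. We put $x_+=\max\{x,0\}$.

**Utilities and feasible teams.** A linear contract promises each agent a share of the reward. The cheapest contract that incentivizes $S$ gives the share $c(i)/\Delta_f(i|S\setminus\{i\})$ to each $i\in S$ and nothing to the others (Dütting et al. 2023; Gong et al. 2025). The principal's utility is therefore

$$
g(S)=\left(1-\sum_{i\in S}\frac{c(i)}{\Delta_f(i|S\setminus\{i\})}\right)f(S).
$$

We read $0/0$ as $0$, and set $g(S)=-\infty$ if an agent of positive cost has marginal contribution zero.

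The agents are partitioned into groups $A_1,\dots,A_d$ with integer limits $1\le k_j\le|A_j|$, and $k=\sum_jk_j$. A set $S$ is *feasible* if $|S\cap A_j|\le k_j$ for all $j$. The problem is

$$
\max\{g(S): S\text{ is feasible}\}. \tag{1}
$$

Let $S^*$ be an optimal solution. The *weight* of agent $i$ is $w_i=\sqrt{c(i)}$.

**Reward Function Classes.** The function $f$ is *XOS* if it is the maximum of finitely many nonnegative additive functions, called clauses. Monotone submodular functions are XOS, and XOS functions are subadditive (Lehmann et al. 2006). A clause $a$ *supports* $T$ if $a(T)=f(T)$. Since $a(T\setminus\{i\})\le f(T\setminus\{i\})$, such a clause satisfies

$$
a_i\ge\Delta_f(i|T\setminus\{i\})\qquad(i\in T). \tag{2}
$$

**Value and Demand Queries.** A value query returns $f(S)$. Given prices $p\in\mathbb R^n_{\ge0}$, an *ordinary* demand query returns a set $T$ maximizing $f(T)-p(T)$ over all subsets of $A$. A *restricted* query maximizes over feasible sets.

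In both cases, $T$ is at least as profitable as every feasible set and every subset of $T$. Hence $\Delta_f(i|T\setminus\{i\})\ge p_i$ for $i\in T$, and (2) gives

$$
f(Q)\ge p(Q)\qquad(Q\subseteq T). \tag{3}
$$

Our algorithms use only these properties.

## 3 Bounding the principal's utility

Dividing $f$ and $c$ by the same positive number divides $g$ by that number. We may therefore describe our tools for a target utility of $1$.

For $x\ge0$, let $h(x)\ge1$ be the solution of

$$
h(x)-1-\ln h(x)=x^2/2 .
$$

Put $x_0=\sqrt{u-1}=1.5852\ldots$ and $\lambda=u/x_0=2.2160\ldots$, so that $\kappa=1/\lambda^2=0.203632\ldots$. Define

$$
\eta(x)=h(x)-\lambda x,\qquad
H(x)=\begin{cases}h(x),&x\le x_0,\\ \lambda x,&x\ge x_0.\end{cases}
$$

**Lemma 1** *The following hold.*

*(a) The function $h$ is continuously differentiable on $[0,\infty)$, with $h(0)=h'(0)=1$. For $x>0$ we have $h'=xh/(h-1)$ and $0\le h''\le1$.*

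*(b) The function $\eta$ is convex, and $0\le\eta(x)\le\min\{(x-x_0)^2/2,\ 1-x+x^2/2\}$.*

*(c) The function $H$ is increasing, convex, differentiable and $\lambda$-Lipschitz. Moreover $\lambda x\le H(x)\le1+\lambda x$, and $H(x)/x$ is nonincreasing.*

*Proof* Since $x^2/2=\int_1^h\frac{s-1}{s}\,ds$, we have

$$
\frac{(h-1)^2}{h}\le x^2\le(h-1)^2 .
$$

Implicit differentiation gives

$$
h'=\frac{xh}{h-1},\qquad h''=\frac{h\left((h-1)^2-x^2\right)}{(h-1)^3}.
$$

The two bounds on $x^2$ yield $0\le h''\le1$, and also $h'(x)\to1$ as $x\to0$. This proves (a).

The equation for $u$ gives $h(x_0)=u$ and $h'(x_0)=\lambda$. Thus $\eta(x_0)=\eta'(x_0)=0$, while $\eta(0)=1$ and $\eta'(0)<-1$. Taylor's formula at $x_0$ and at $0$ proves (b).

Finally, $H$ continues $h$ along its tangent at $x_0$. On $(0,x_0]$ we have $H(x)/x=\lambda+\eta(x)/x$, where $\eta$ is nonnegative and nonincreasing. This proves (c). □

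We call a set $S$ *promising* if

$$
\Phi(S):=f(S)-h(w(S))-c(S)/2\ \ge\ 0 .
$$

This condition does not mention marginal contributions. Nevertheless, Algorithm 1 turns any promising set into a good contract.

**Algorithm 1** Peel$(S)$

1. Set $U\leftarrow S$ and record $U$.
2. While $w(U)>0$, choose $i\in U$ with $w_i>0$ minimizing $\Delta_f(i|U\setminus\{i\})/w_i$, delete it from $U$, and record $U$.
3. Return a recorded set with the largest value of $g$.

**Lemma 2** *If $S$ is promising, then Peel$(S)$ returns a subset of $S$ with utility at least $1$.*

*Proof* Suppose that every recorded set has utility below $1$. Let $U$ be a promising recorded set and let $x=w(U)$. If $x=0$, then $g(U)=f(U)\ge h(0)=1$. So $x>0$, and some agent $i$ is deleted next.

Assume that $\Delta_f(i|U\setminus\{i\})\ge w_ih'(x)$. By the choice of $i$, the corresponding inequality holds for every agent of $U$. The shares then total at most $x/h'(x)=1-1/h(x)$. Hence $g(U)\ge f(U)/h(x)\ge1$, which we excluded.

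Therefore, using $h''\le1$,

$$
\Delta_f(i|U\setminus\{i\})<w_ih'(x)\le h(x)-h(x-w_i)+c(i)/2 .
$$

This says that $\Phi(U\setminus\{i\})>\Phi(U)$. By induction all recorded sets are promising, and so all have positive weight. But the last one has weight zero, a contradiction. □

We will use one simple way to recognize a promising set. If $Q$ contains an agent $i$ such that

$$
w(Q)-w_i<x_0\le w(Q)\quad\text{and}\quad f(Q)\ge\lambda w(Q)+c(Q), \tag{4}
$$

then $Q$ is promising. Indeed, Lemma 1(b) gives $\eta(w(Q))\le w_i^2/2\le c(Q)/2$.

We turn to upper bounds. For $y\ge1$ let $\pi(y)=z^2/y$, where $H(z)=y$. Explicitly, $\pi(y)=2(y-1-\ln y)/y$ for $y\le u$, and $\pi(y)=\kappa y$ for $y\ge u$. Let $\psi(t)=\kappa t^2/(1+t)$. In this notation,

$$
\rho_d=\max_{1\le y\le\sqrt e,\ t\ge0}\bigl(1-d\pi(y)-\psi(t)\bigr)(1+dy+t).
$$

On $[1,u]$ we have $\pi'(y)=2\ln y/y^2$. This derivative increases up to $\sqrt e$ and then decreases to $\pi'(u)=\kappa$. Consequently,

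$$
\pi\text{ is convex on }[1,\sqrt e],\qquad \pi'\ge\kappa\text{ on }[\sqrt e,\infty),\qquad \psi'\le\kappa . \tag{5}
$$

The next lemma is where $\rho_d$ arises. It bounds the utility of a team whose contributions exceed our prices by at most $1$ in total.

**Lemma 3** *Let $B$ be feasible, and let $v_i\ge0$ and $a_i>0$ for $i\in B$ satisfy*

$$
\sum_{j=1}^d\ \sum_{i\in B\cap A_j}\left(a_i-\frac{H(k_jv_i)}{k_j}\right)_+\le1 .
$$

*Then $\left(1-\sum_{i\in B}v_i^2/a_i\right)a(B)\le\rho_d$.*

*Proof* Write $P=\sum_{i\in B}v_i^2/a_i$ and assume $P<1$, as otherwise there is nothing to prove. We split each agent into two fractions and bound the fractions separately.

For $i\in B\cap A_j$, let $\varphi_i(\theta)=H(k_j\theta v_i)/k_j$. If $a_i\le\varphi_i(1)$, put $\theta_i=1$. Otherwise choose $\theta_i\in(0,1)$ with $\theta_ia_i=\varphi_i(\theta_i)$, which is possible because $\varphi_i(0)>0$. Since $H$ is $\lambda$-Lipschitz, in both cases

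$$
\theta_ia_i\le\varphi_i(\theta_i),\qquad (1-\theta_i)a_i\le\lambda(1-\theta_i)v_i+\bigl(a_i-\varphi_i(1)\bigr)_+ .
$$

Let $t_0=\lambda\sum_i(1-\theta_i)v_i$. The hypothesis and the Cauchy–Schwarz inequality give

$$
\sum_i(1-\theta_i)a_i\le1+t_0,\qquad
\sum_i(1-\theta_i)\frac{v_i^2}{a_i}\ge\frac{(t_0/\lambda)^2}{1+t_0}=\psi(t_0).
$$

For the other fractions, put $y_i=k_j\varphi_i(\theta_i)\ge1$. Then

$$
\theta_ia_i\le\frac{y_i}{k_j},\qquad
\theta_i\frac{v_i^2}{a_i}=\frac{(\theta_iv_i)^2}{\theta_ia_i}\ge\frac{\pi(y_i)}{k_j}.
$$

Add dummy indices with $y_i=1$, and hence $\pi(y_i)=0$, until group $j$ has exactly $k_j$ indices. Let $Y$ be the value $y_i$ of a uniformly random index in a uniformly random group. We have shown that

$$
a(B)\le1+t_0+d\,\mathbb EY,\qquad P\ge\psi(t_0)+d\,\mathbb E\pi(Y).
$$

Set $y=\mathbb E\min\{Y,\sqrt e\}$ and $t=t_0+d\,\mathbb E(Y-\sqrt e)_+$. Then $a(B)\le1+dy+t$. By (5) and Jensen's inequality,

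$$
P\ge\psi(t_0)+d\pi(y)+\kappa(t-t_0)\ge d\pi(y)+\psi(t).
$$

The claim follows from the definition of $\rho_d$. □

**Lemma 4** *We have $2.953<\rho_1<2.954$ and $d+1\le\rho_d<d+2.23$. In particular, $\rho_d>2.95$ for all $d\ge1$.*

*Proof* The choice $(y,t)=(1,0)$ gives $\rho_d\ge d+1$. For $d=1$, the choice $(1.12,1.93)$ gives a value above $2.953$.

For the upper bounds, take a maximizer $(y,t)$ and write $P=d\pi(y)+\psi(t)<1$ and $V=1+dy+t$. Let $H(z)=y$ and $s=dz+t/\lambda$. Cauchy–Schwarz gives $PV\ge s^2$, and Lemma 1(c) gives $V\le d+1+\lambda s$. Hence $\rho_d=V-PV\le d+1+\lambda^2/4<d+2.23$.

Now let $d=1$, $\tau=5.56$ and $\beta=\tau\kappa=1.13219\ldots$. Then

$$
1+t-\tau\psi(t)=2\beta-(\beta-1)(1+t)-\frac{\beta}{1+t}\le2\beta-2\sqrt{\beta(\beta-1)}<1.4907 .
$$

The function $y-\tau\pi(y)$ is concave on $[1,\sqrt e]$. At $y=1.12$ its value is below $1.0538$ and its derivative lies in $(-0.005,0)$. It is therefore below $1.0544$ on the whole interval. Adding these bounds gives $\tau(1-P)+V<8.1051$, so

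$$
(1-P)V\le\frac{(\tau(1-P)+V)^2}{4\tau}<2.954 .
$$

□

Finally, we replace $S^*$ by an additive benchmark. Assume $g(S^*)>0$ and let $a$ be a clause supporting $S^*$. Among the subsets of $\{i\in S^*:a_i>0\}$, choose $B$ to maximize $\left(1-\sum_{i\in B}c(i)/a_i\right)a(B)$. Write

$$
\alpha_i=c(i)/a_i,\qquad P=\alpha(B),\qquad V=a(B),\qquad W=(1-P)V .
$$

By (2), agents of $S^*$ with $a_i=0$ have zero cost, and $W\ge g(S^*)$. Also $W\le\sum_{i\in B}(1-\alpha_i)a_i$, and each term is at most $g(\{i\})$. Together with Cauchy–Schwarz, this gives

$$
g(S^*)\le W\le k\max_{i\in A}g(\{i\}),\qquad w(B)^2\le PV . \tag{6}
$$

**Lemma 5** *Suppose that $W>2.95$ and $g(\{i\})<1$ for all $i\in A$. Then:*

*(a) $c(B)\le1$;*

*(b) if $w(B)>1.9$, then $a_i\ge\lambda w_i+c(i)$ for every $i\in B$.*

*Proof* For $i\in B$ we have $\alpha_i\le P<1$ and $a_i(1-\alpha_i)<1$. Deleting $i$ does not improve $B$, so $(1-P+\alpha_i)(V-a_i)\le(1-P)V$. Equivalently,

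$$
\alpha_iV\le a_i(1-P+\alpha_i). \tag{7}
$$

Multiplying by $(1-P)(1-\alpha_i)$ gives

$$
\alpha_i(1-\alpha_i)W\le(1-P)(1-P+\alpha_i). \tag{8}
$$

The right side is at most $1-\alpha_i$. Hence $\alpha_i\le1/W<0.34$.

(a) Let $\bar\alpha=\max_{i\in B}\alpha_i$. Then $c(B)=\sum_i\alpha_ia_i\le P/(1-\bar\alpha)$. If $c(B)>1$, then $1-P<\bar\alpha$, and (8) yields $(1-\bar\alpha)W<2\bar\alpha$. This is impossible for $\bar\alpha<0.34$ and $W>2.95$.

(b) We have $c(i)\le\alpha_i/(1-\alpha_i)<0.72^2$, so $w_i<0.72$. Suppose that $a_i<w_i(\lambda+w_i)$ for some $i\in B$. Then $w_i>0$ and $a_i<2.94w_i<2.12$. Dividing (7) by $\alpha_i$ gives

$$
V\le\frac{a_i^2}{c(i)}(1-P)+a_i\le2.94^2(1-P)+2.12 .
$$

Thus $V+2.94^2P<10.8$. On the other hand, (6) gives

$$
V+2.94^2P\ge5.88\sqrt{PV}\ge5.88\,w(B)>11 ,
$$

a contradiction. □

## 4 Reaching a known target

Algorithm 2 receives a target $\nu>0$ and an integer $\ell\ge0$ that controls the accuracy.

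Call group $j$ *small* if $k_j<\ell(\ell+1)$ and *large* otherwise. Put $k_j'=k_j$ for small groups and $k_j'=k_j-\ell$ for large groups. Then $k_j'\ge1$, and for $\ell\ge1$ we have $k_j\le\gamma k_j'$, where $\gamma=1+1/\ell$.

A *seed* is a feasible set with at most $\ell$ members from large groups. Subsets of seeds are seeds. When $\ell=0$, all groups are large and the only seed is $\emptyset$.

**Algorithm 2** Target-Based Algorithm$(\nu,\ell)$

1. Divide $f$ and $c$ by $\nu$, and use the resulting weights $w_i$. Set $q_i=H(k_j'w_i)/k_j'$ for $i\in A_j$.
2. Let $\mathcal C$ consist of $\emptyset$ and all singletons.
3. For each seed $L$, do the following.
   - Set $p_i=0$ for $i\in L$. For $i\notin L$, set $p_i=q_i+c(i)$ if the group of $i$ is large, and $p_i=f(\{i\})+1$ if it is small.
   - Let $T$ be a demand set at prices $p$, and order $R=T\setminus L$ arbitrarily.
   - For every prefix $Q$ of $R$, including the empty one, and every feasible $X\in\{Q,\ L\cup Q,\ Q\cap A_1,\dots,Q\cap A_d\}$, add Peel$(X)$ to $\mathcal C$.
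4. Return a set in $\mathcal C$ with the largest value of $g$.

The output is always feasible, and every seed is passed to Peel. By Lemma 1(c), $q_i\ge\lambda w_i$.

**Theorem 1** *Let $f$ be XOS. Put $\Gamma=\gamma^2\rho_d$ if $\ell\ge1$, and $\Gamma=d+3.23$ if $\ell=0$. If $W>\Gamma\nu$, then Algorithm 2, with either demand oracle, returns a set of utility at least $\nu$.*

*Proof* We work in the scaled instance, where $\nu=1$. Suppose that the output has utility below $1$. By Lemma 2, no set passed to Peel is promising. Every singleton has utility below $1$ and $W>2.95$, so Lemma 5 applies.

**Step 1.** *For every seed $L$, the set $R$ satisfies $w(R)<x_0$ and $|R\cap A_j|<k_j'$ for all $j$.*

By (3), $R$ contains no agent of a small group, and $f(Q)\ge q(Q)+c(Q)$ for all $Q\subseteq R$. Suppose that one of the asserted inequalities fails, and let $Q$ be the shortest prefix of $R$ that violates one of them. Then $Q$ is feasible.

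If $w(Q)\ge x_0$, then $Q$ satisfies (4) with $i$ its last agent, so it is promising. Otherwise some $X=Q\cap A_j$ has exactly $k_j'$ members and $w(X)<x_0$. The convexity of $H$ gives

$$
q(X)=\frac1{k_j'}\sum_{i\in X}H(k_j'w_i)\ge H(w(X))=h(w(X)),
$$

so $X$ is promising. Both cases are contradictions.

**Step 2.** *If a seed $L$ has $w(L)\le1.9$ and $c(L)\le1$, then its prices satisfy*

$$
f(S)-p(S)\le1+\lambda w(L)\qquad\text{for every feasible }S. \tag{9}
$$

It suffices to prove the inequality for the demand set $T$. By Step 1, the sets $L$, $R$ and $L\cup R$ are feasible. All three are passed to Peel, so none is promising.

Write $s=w(L)$ and $r=w(R)$, and let $\mu=\min\{\eta(s+r),\ \eta(s)+\eta(r)\}$. Monotonicity and subadditivity give

$$
f(T)\le f(L\cup R)\le\lambda(s+r)+\mu+\frac{c(L)+c(R)}2 .
$$

Moreover, $p(T)\ge\lambda r+c(R)$ and $c(L)\le\min\{s^2,1\}$. It remains to show that $\mu+\min\{s^2,1\}/2\le1$. We use Lemma 1(b) in three cases.

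*Case 1: $s\le1$.* Since $0\le r<x_0$, convexity gives

$$
\mu\le\max\{\eta(s),\eta(s+x_0)\}\le1-s+s^2/2 .
$$

Hence $\mu+s^2/2\le1-s+s^2\le1$.

*Case 2: $s>1$ and $s+r\le x_0+1$.* Here $|s+r-x_0|\le1$, so $\mu\le\eta(s+r)\le1/2$.

*Case 3: $s>1$ and $s+r>x_0+1$.* Here $0<x_0-r<s-1$, so

$$
2\mu\le(s-x_0)^2+(s-1)^2 .
$$

The right side is convex in $s$ and is below $1$ at both $s=1$ and $s=1.9$. Thus $\mu\le1/2$, which completes the proof of (9).

**Step 3.** *The contradiction for $\ell\ge1$.*

Let $B^+=\{i\in B:a_i>\gamma q_i\}$. Let $L$ consist of all members of $B^+$ in small groups, together with its $\ell$ costliest members in large groups, or all of them if there are fewer. Then $L$ is a seed, and $c(L)\le1$ by Lemma 5(a).

Suppose that $w(L)>1.9$. Lemma 5(b) gives $f(Q)\ge a(Q)\ge\lambda w(Q)+c(Q)$ for all $Q\subseteq L$. An inclusion-minimal $Q\subseteq L$ with $w(Q)\ge x_0$ then satisfies (4). It is a promising seed, which is impossible. Hence $w(L)\le1.9$.

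Every $i\in B^+\setminus L$ lies in a large group and has $w_i\le1.9/\ell$. For such an agent,

$$
c(i)\le\frac{1.9\,w_i}{\ell}\le\frac{0.86\,q_i}{\ell},\qquad\text{so}\qquad p_i\le\gamma q_i . \tag{10}
$$

Applying (9) to $B^+$ gives

$$
a(B^+)-\gamma q(B^+\setminus L)\le f(B^+)-p(B^+)\le1+\lambda w(L)\le1+\gamma q(L).
$$

Therefore $\sum_{i\in B}(a_i-\gamma q_i)_+\le1$.

Since $k_j/\gamma\le k_j'$ and $H(x)/x$ is nonincreasing, we have $H(k_jw_i/\gamma)/k_j\ge q_i/\gamma$ for $i\in A_j$. This also holds when $w_i=0$. It follows that

$$
\left(\frac{a_i}{\gamma^2}-\frac{H(k_jw_i/\gamma)}{k_j}\right)_+\le\frac{(a_i-\gamma q_i)_+}{\gamma^2}.
$$

So Lemma 3 applies to the numbers $v_i=w_i/\gamma$ and $a_i/\gamma^2$. This scaling leaves the shares $\alpha_i$ unchanged, and we obtain $W/\gamma^2\le\rho_d$. That contradicts $W>\Gamma$.

**Step 4.** *The contradiction for $\ell=0$.*

Applying (9) with $L=\emptyset$ and $S=B$ gives $V\le1+q(B)+c(B)$. Lemma 1(c) gives $q(B)\le d+\lambda w(B)$, and Lemma 5(a) gives $c(B)\le1$. By (6),

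$$
W=V-PV\le d+2+\lambda w(B)-w(B)^2\le d+2+\lambda^2/4<d+3.229 .
$$

This again contradicts $W>\Gamma$. □

**Remark** Exact real arithmetic is unnecessary. Peel can compare the ratios $\Delta_f(i|U\setminus\{i\})^2/c(i)$. Each price $q_i+c(i)$ may be rounded up by at most $1/(1000(\ell+1)k)$. Indeed, Steps 1 and 2 use only lower bounds on these prices. The slack in (10), together with $q_i\ge1/k$, absorbs the error in Step 3, and the error in Step 4 is at most $0.001$.

## 5 Guessing the target

Inequality (6) confines the useful targets to a range of ratio $k$, which we search geometrically.

**Algorithm 3** Contract Algorithm$(\varepsilon,\ell)$

1. Compute $M=\max_{i\in A}g(\{i\})$. If $M\le0$, return $\emptyset$.
2. Run Algorithm 2 with $\ell$ and with $\nu=M(1+\varepsilon)^j$ for each $j=0,1,\dots,\lceil\log_{1+\varepsilon}k\rceil$.
3. Return the best of the resulting sets.

**Theorem 2** *Let $f$ be XOS and let $\varepsilon\in(0,1/3)$. Using value queries and either the ordinary or the restricted demand oracle, Algorithm 3 has the following guarantees for Problem (1).*

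*(a) With $\ell=\lceil1/\varepsilon\rceil$, it achieves the ratio $(1-3\varepsilon)/\rho_d$ in time $n^{O(d/\varepsilon^2)}$.*

*(b) With $\ell=0$, it achieves the ratio $1/((1+\varepsilon)(d+3.23))$ in time polynomial in $n$ and $1/\varepsilon$, using $O(1+\varepsilon^{-1}\log k)$ demand queries.*

*Proof* If $g(S^*)=0$, the claim is immediate because the output has nonnegative utility. Otherwise (6) shows that $M>0$ and $W\le kM$. Let $\Gamma$ be as in Theorem 1.

If $W\le\Gamma M$, the best singleton has utility at least $W/\Gamma$. Otherwise let $\nu$ be the largest target tried for which $\Gamma\nu<W$. It is not the last target, since that one is at least $kM$. Hence $(1+\varepsilon)\Gamma\nu\ge W$. By Theorem 1, the output has utility at least

$$
\nu\ge\frac{W}{(1+\varepsilon)\Gamma}\ge\frac{g(S^*)}{(1+\varepsilon)\Gamma}.
$$

In (a) we have $\Gamma\le(1+\varepsilon)^2\rho_d$ and $(1+\varepsilon)^{-3}\ge1-3\varepsilon$. This gives both ratios.

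There are at most $(n+1)^{\ell+d\ell(\ell+1)}$ seeds. For each target, a seed requires one demand query and polynomially many other operations. The complexity bounds follow. □

For $d=1$, part (a) with $\varepsilon=0.0005$ gives a ratio above $0.338$. Part (b) with $\varepsilon=0.01$ gives a ratio above $0.234$.

## 6 A matching impossibility result

In this section demand queries are ordinary. Ties are broken by any fixed order on the subsets of $A$ that does not depend on $f$.

**Theorem 3** *Fix $d\ge1$ and $\varepsilon>0$, and let $m$ be sufficiently large. Consider a randomized algorithm for Problem (1) that makes at most $2^m$ value and ordinary demand queries. There is an XOS instance with $n=(d+1)m^5$ agents and limits $k_j=m^2$ on which its expected utility is less than $(1/\rho_d+\varepsilon)\,g(S^*)$.*

*Proof* By continuity, we can fix $y\in(1,\sqrt e]$, $t>0$ and $\delta>0$ with the following properties. Writing $P=d\pi(y)+\psi(t)$ and $V=1+dy+t$, we have $\delta V<1/2$, and $\rho'=(1-P-\delta)V$ satisfies $0<1/\rho'<1/\rho_d+\varepsilon$. Let $z>0$ satisfy $H(z)=y$. Asymptotic notation below refers to $m\to\infty$.

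We construct a base instance with optimum at most $1+o(1)$, and then hide in it a team of utility at least $\rho'-o(1)$.

**Step 1: the base instance.** Take disjoint classes $C_0,C_1,\dots,C_d$ of $m^5$ agents each. Let $A_1=C_0\cup C_1$, and $A_j=C_j$ for $j\ge2$. Agents in $C_0$ have weight $t/(\lambda m)$, and all others have weight $z/m^2$. Costs are the squares of the weights.

Put $r_0=t/m$ and $r_j=y/m^2$ for $j\ge1$. Define $f_0(\emptyset)=0$ and, for $S\ne\emptyset$,

$$
f_0(S)=\max\Bigl\{H(w(S)),\ \max_{1\le j\le d}r_j|S\cap C_j|\Bigr\}.
$$

This function is XOS. To see this, give each nonempty $S$ the clause that assigns $w_iH(w(S))/w(S)$ to $i\in S$ and $0$ to other agents. Its value on $S$ is $H(w(S))$. Its value on any nonempty $S'$ is at most $H(w(S'))$, because $H$ increases and $H(x)/x$ does not. The other terms in the maximum are already additive.

Since $H(x)\ge\max\{1,\lambda x\}$, every nonempty $S$ satisfies

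$$
f_0(S)\ge1,\qquad f_0(S)\ge r_j|S\cap C_j|\quad(0\le j\le d). \tag{11}
$$

Now let $S$ be feasible and nonempty. For $j\ge1$, the number $\theta=|S\cap C_j|/m^2$ is at most $1$. Hence

$$
r_j|S\cap C_j|=\theta H(z)\le H(\theta z)\le H(w(S)),
$$

and so $f_0(S)=H(w(S))$.

A singleton has utility at most $1+\lambda w_i=1+o(1)$. Suppose $|S|\ge2$ and let $x=w(S)$. By convexity, the marginal contribution of $i\in S$ is at most $w_iH'(x)$. The utility of $S$ is therefore at most

$$
H(x)\left(1-\frac{x}{H'(x)}\right).
$$

For $x\le x_0$ this equals $1$ by Lemma 1(a). For $x\ge x_0$ it equals $\lambda x-x^2$, which is $1$ at $x_0$ and decreases afterwards because $x_0>\lambda/2$. Thus every feasible set has utility at most $1+o(1)$ under $f_0$.

**Step 2: the hidden team.** Form $Z$ by choosing $m$ agents from $C_0$ and $m^2-m$ agents from each other class. The choices are uniform and independent across classes. The set $Z$ is feasible. Define

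$$
b_i=\begin{cases}(1-\delta)(1+t)/m,&i\in Z\cap C_0,\\ (1-\delta)y/m^2,&i\in Z\setminus C_0,\\ 0,&i\notin Z,\end{cases}
\qquad f_Z(S)=\max\{f_0(S),b(S)\}.
$$

The function $f_Z$ is XOS. Also $b_i\le V/m$ for all $i$, and $b(Z)=(1-\delta)(V-dy/m)<V$.

By Lemma 1(c),

$$
f_0(Z)\le H(dz+t/\lambda)\le dH(z)+t=V-1 .
$$

For large $m$ we have $b(Z\setminus\{i\})>V-1$ for every $i\in Z$, since $\delta V<1/2$. Hence $f_Z(Z)=b(Z)$, and each $i\in Z$ has marginal contribution exactly $b_i$. The shares total at most

$$
\frac1{1-\delta}\left(\frac{dz^2}{y}+\frac{\kappa t^2}{1+t}\right)=\frac P{1-\delta}.
$$

The utility of $Z$ is therefore at least $(1-\delta-P)(V-dy/m)=\rho'-o(1)$.

**Step 3: a fixed query rarely reveals $Z$.** Let $K=\sum_{j=0}^dV/(\delta r_j)$. Then $dm^2\le K=O(m^2)$. We first show that every fixed set $X$ with $|X|\le K$ satisfies

$$
\Pr[b(X)\ge\delta/2]\le4^{-m}. \tag{12}
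$$

The event requires $|X\cap Z|\ge s$, where $s=\lceil\delta m/(2V)\rceil$. Any $s$ given agents all lie in $Z$ with probability at most $(m^2/m^5)^s$. A union bound gives $(K/m^3)^s=2^{-\Omega(m\log m)}$, which proves (12).

Consider a value query $S$. If $|S|>K$, then $r_j|S\cap C_j|>V$ for some $j$, and (11) gives $f_0(S)>b(S)$. If $|S|\le K$, then (11) and (12) give $f_Z(S)=f_0(S)$ with probability at least $1-4^{-m}$.

Consider next a demand query $p$, and let $D=\max_S(f_0(S)-p(S))\ge0$. We show that, with probability at least $1-4^{-m}$,

$$
b(S)-p(S)<D\qquad\text{for every }S\neq\emptyset. \tag{13}
$$

When (13) holds, $f_0$ and $f_Z$ have the same demand sets, so the oracle gives the same answer for both.

If all prices exceed $V/m$, the left side of (13) is negative and we are done. Otherwise some singleton shows that $D\ge1-V/m>1-\delta/2$. Let

$$
X=\bigcup_{j=0}^d\{i\in C_j:p_i<(1-\delta)r_j\}.
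$$

This set does not depend on $Z$.

If $|X|>K$, then $|X\cap C_j|>V/(\delta r_j)$ for some $j$. By (11), $D\ge\delta r_j|X\cap C_j|>V$, and (13) follows.

If $|X|\le K$, then $b(X)<\delta/2$ with probability at least $1-4^{-m}$. Outside $X$, the difference $b_i-p_i$ is at most $(1-\delta)/m$ for the $m$ agents of $Z\cap C_0$, and at most $0$ for all other agents. Hence

$$
b(S)-p(S)<\delta/2+(1-\delta)<D ,
$$

which is (13).

**Step 4: the algorithm's utility.** Fix the algorithm's random bits and run it on $f_0$. This determines at most $2^m$ queries and a feasible output $S_0$, none of which depend on $Z$. Note that $|S_0|\le dm^2\le K$.

With probability at least $1-(2^m+1)4^{-m}$, all these queries receive the same answers under $f_Z$, and $b(S_0)<\delta/2$. In that event the algorithm also outputs $S_0$ on $f_Z$. By (11), $f_Z$ agrees with $f_0$ on all subsets of $S_0$. The utility obtained is then at most $1+o(1)$ by Step 1.

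By symmetry, the optimum under $f_Z$ is the same for all $Z$. It is at least $\rho'-o(1)$ by Step 2. Averaging over $Z$ and the random bits, the expected ratio is at most $1/\rho'+o(1)$. For large $m$ this is below $1/\rho_d+\varepsilon$, so some fixed $Z$ gives the required instance. □

## 7 Conclusion

For XOS rewards accessed through value and ordinary demand queries, the approximation threshold of multi-agent contract design with a cardinality constraint is $1/\rho_1\approx0.3386$. The algorithm that approaches it improves the ratio $0.0197$ of Gong et al. (2025) and does not need their restricted oracle. With any fixed number $d$ of disjoint groups, the threshold is $1/\rho_d$. Since $\rho_d\ge d+1$, no single constant ratio is possible for all partition matroids with this oracle.

Our hard instances use XOS rewards and limits of order $n^{2/5}$. They do not determine the threshold for submodular rewards or for a prescribed relation between $k$ and $n$. It would also be useful to know how far the dependence of the running time on $\varepsilon$ can be reduced.

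## References

Aharoni G, Hoefer M, Talgam-Cohen I (2025) Welfare and beyond in multi-agent contracts. arXiv:2504.18876

Babaioff M, Feldman M, Nisan N (2006) Combinatorial agency. In: Proceedings of EC, 18–28

Badanidiyuru A, Dobzinski S, Oren S (2012) Optimization with demand oracles. In: Proceedings of EC. arXiv:1107.2869

Carroll G (2015) Robustness and linear contracts. American Economic Review 105(2):536–563

Dütting P, Roughgarden T, Talgam-Cohen I (2019) Simple versus optimal contracts. In: Proceedings of EC, 369–387

Dütting P, Ezra T, Feldman M, Kesselheim T (2023) Multi-agent contracts. In: Proceedings of STOC, 1311–1324

Dütting P, Ezra T, Feldman M, Kesselheim T (2025a) Multi-agent combinatorial contracts. In: Proceedings of SODA, 1857–1891

Dütting P, Ezra T, Feldman M, Kesselheim T (2025b) Black-box lifting and robustness theorems for multi-agent contracts. arXiv:2511.19358

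Ezra T, Feldman M, Schlesinger M (2024) On the (in)approximability of combinatorial contracts. In: Proceedings of ITCS. arXiv:2311.18425

Feldman M, Gal-Tzur Y, Ponitka T, Schlesinger M (2025) Budget-feasible contracts. arXiv:2504.01773

Feldman M, Schlesinger M, Shani S (2026) Settling the complexity landscape of multi-agent contracts with binary actions. arXiv:2609.34665

Gong Q, Gai L, Jiang Y, Lv Y, Yang R (2025) Approximating combinatorial contracts with a cardinality constraint. Journal of Combinatorial Optimization 49:71

Grossman SJ, Hart OD (1983) An analysis of the principal-agent problem. Econometrica 51(1):7–45

Holmström B (1979) Moral hazard and observability. Bell Journal of Economics 10(1):74–91

Lehmann B, Lehmann D, Nisan N (2006) Combinatorial auctions with decreasing marginal utilities. Games and Economic Behavior 55(2):270–296
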